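# Mean Testing under Truncation Is Cheaper than Learning, without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples come from a distribution on $\mathbb R^d$ conditioned on an unknown set of probability at least $1-\varepsilon$. The task is to decide whether the center of the distribution is zero or has norm at least $\alpha$. Wang, Oliveira and Gouleakis showed that directional median regularity makes this possible down to $\alpha\asymp\varepsilon$. Their test learns the center from $O(d/\alpha^2)$ samples, and they called the resulting regime *learning-hard*. We determine its sample complexity. For $\varepsilon\log^2(1/\varepsilon)\lesssim\alpha\le1$ and all sufficiently large $d$, it equals
$$\frac{d\,\varepsilon^3}{\alpha^4}$$
up to a power of $\log(1/\varepsilon)$. The upper bound holds for every median-regular distribution, with no moment assumption and no knowledge of its shape, and it tolerates arbitrary perturbations of size $\varepsilon$ in total variation. This rate was previously known for spherical Gaussians under oblivious contamination. We also give a test that uses $\tilde O(\sqrt d/\alpha^2+d\varepsilon^2/\alpha^4)$ samples in every dimension, and we show that testing does cost as much as learning when $\alpha$ is a constant multiple of $\varepsilon$.

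## 1 Introduction

Testing a high-dimensional mean normally takes about $\sqrt d/\alpha^2$ samples, whereas estimating it takes $d/\alpha^2$. Truncation erodes this advantage, since deleting a small part of a distribution can cancel a shift of the rest. How much of the advantage survives when the shape of the distribution is also unknown?

We observe i.i.d. samples from $P_S=P(\cdot\mid S)$, where $P$ and $S$ are unknown and $P(S)\ge1-\varepsilon$. Writing $\mu_P$ for the center of $P$, we test
$$H_0:\ \mu_P=0\qquad\text{against}\qquad H_1:\ \|\mu_P\|\ge\alpha .$$

Wang, Oliveira and Gouleakis (2026) proved that bounded $p$-th moments allow testing with $O(\sqrt d/\alpha^2)$ samples when $\alpha\gg\varepsilon^{1-1/p}$, and that moments alone allow no test below this scale. They then introduced *directional median regularity*: every projection of $P$ has its median at the projected center and has density bounded below nearby. Under this assumption they test at all $\alpha\gtrsim\varepsilon$ by estimating $\mu_P$. Their lower bound, $\Omega(d/\varepsilon)$, comes from Canonne et al. (2025) and concerns the scale $\alpha\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$. The cost of testing across the polynomially wide window between $\varepsilon$ and $\varepsilon^{1-1/p}$ was left undetermined.

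| Signal | Previous bounds | This paper |
|---|---|---|
| $\alpha\ll\varepsilon$ | impossible | |
| $\alpha=t\varepsilon$, $t$ a large constant | $\Omega(d/\varepsilon)$ and $O(d/\varepsilon^2)$ | $\Theta_t(d/\varepsilon^2)$ |
| $\varepsilon\log^2(1/\varepsilon)\lesssim\alpha\le\varepsilon^{1-1/p}$ | $O(d/\alpha^2)$ | $\tilde\Theta(d\varepsilon^3/\alpha^4)$ |
| $\alpha\gg\varepsilon^{1-1/p}$ | $\Theta(\sqrt d/\alpha^2)$ | |

*Table 1: Sample complexity for median-regular distributions with bounded $p$-th moments, for large $d$. Here $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$ only. Without the moment bound, the third row extends to $\alpha=1$.*

**Informal Theorem (The Optimal Rate).** *For $\varepsilon\log^2(1/\varepsilon)\lesssim\alpha\le1$ and all large $d$, testing a median-regular distribution under truncation takes $\tilde\Theta(d\varepsilon^3/\alpha^4)$ samples. The upper bound needs no moments. The lower bound holds for distributions with bounded $p$-th moments whenever $\alpha\le\varepsilon^{1-1/p}$ (Theorems 4 and 7).*

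So testing is cheaper than learning by a factor of about $\alpha^2/\varepsilon^3\ge1/\varepsilon$ throughout this range. The hard instances are nearly Gaussian. Replacing a known Gaussian shape by an arbitrary median-regular one therefore costs only logarithms in $1/\varepsilon$.

**Informal Theorem (Every Dimension).** *For every $d$ and $\varepsilon\lesssim\alpha\le1$, the same problem can be solved with $\tilde O(\sqrt d/\alpha^2+d\varepsilon^2/\alpha^4)$ samples (Theorem 5).*

The known optimal Gaussian tests discard subsets of the data that a Gaussian would not produce. Here a clean sample may consist entirely of such subsets. We instead project each sample onto a symmetric polytope chosen from the earlier samples, which keeps the null symmetric and limits the influence of every small subset. Projection can destroy the signal. We show that when it does, a random face of the polytope reveals a subspace of half the dimension that retains almost all of it.

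## 2 Related Work

**Inference from truncated samples.** Daskalakis et al. (2018) gave efficient Gaussian estimators for a known truncation set. For unknown sets, Canonne et al. (2025) found the transition from $\sqrt d$ to $d$ in testing a spherical Gaussian. Wang, Oliveira and Gouleakis (2026) introduced the setting of this paper. Diakonikolas, Kane and Pittas (2026) and Verchand et al. (2026) study Gaussian estimation in the more restrictive model of realizable contamination.

**Robust Gaussian testing.** Diakonikolas, Kane and Stewart (2017) showed that contamination forces linear dependence on $d$. Against adaptive contamination, the rate for spherical Gaussians is $\tilde\Theta(\sqrt d/\alpha^2+d\varepsilon^2/\alpha^4)$ (Narayanan, 2022; Canonne et al., 2023).

The closest earlier result is the characterization by Canonne et al. (2023) of the same problem under oblivious contamination. Its dominant term for large $d$ is $d\varepsilon^3/\alpha^4$, up to logarithms that include $\log d$. Their test relies on the spherical Gaussian model, and their oblivious adversary cannot condition the clean distribution on an event. Our first lower bound transfers their Huber lower bound to truncation. The main new result here is the nonparametric upper bound.

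**Symmetry in place of moments.** High-dimensional spatial-sign tests are usually analyzed under elliptical models and without contamination (Wang, Peng and Li, 2015; Feng and Wang, 2026). Novikov, Steurer and Tiegel (2023) use odd clipping maps for robust estimation of semi-product and elliptical distributions.

**Techniques.** Projecting a Gaussian onto a large symmetric convex set follows Rothvoss (2017). Controlling many directions by one potential is familiar from online vector balancing (Bansal and Spencer, 2020). The relation between face dimension and divergence appears in Meyer and Woodroofe (2000), and we combine it with an identity of Bellec and Zhang (2021). Kong and Valiant (2018) use unbiased polynomials to estimate functionals of a vector that cannot itself be learned.

## 3 Notation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $x_E$ for the orthogonal projection of $x$ onto a subspace $E$. The directional moment is $\nu_{P,p}=\sup_{\|v\|=1}(\mathbb E|\langle v,X-\mu_P\rangle|^p)^{1/p}$.

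**Assumption 1 (Directional median regularity).** *There is a point $\mu=\mu_P$ such that, for every unit vector $v$, the variable $\langle v,X-\mu\rangle$ has median zero and has a density that is at least $c$ on $[-r,r]$.*

Call this class $\mathcal M(c,r)$. It is the class of Wang, Oliveira and Gouleakis (2026), except that we do not require $\mu$ to be a mean. Constants, including those in $\lesssim$, depend only on $c$ and $r$ unless stated otherwise. In the upper bounds, $\varepsilon$ is small enough in terms of $c$ and $r$. We set
$$L=\log(1/\varepsilon),\qquad \rho=4\varepsilon/c .$$

**The model.** Let $n^*(d,\alpha,\varepsilon)$ be the least sample size for which some randomized test errs with probability at most $1/3$, under both hypotheses, for all $P\in\mathcal M(c,r)$ and all $S$ with $P(S)\ge1-\varepsilon$. We prove the upper bounds for samples from any $Q$ with $d_{\rm TV}(P,Q)\le\varepsilon$. This includes $Q=P_S$.

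Orthogonal projection preserves $\mathcal M(c,r)$ and does not increase total variation. We therefore state the next two lemmas in $\mathbb R^m$ and later apply them inside subspaces.

**Lemma 1 (Local mass).** *For every unit $u$, with $P$-probability at least $cr$ we have both $|\langle u,x-\mu\rangle|\le6/c$ and $\|x-\mu\|\le6\sqrt m/c$.*

**Spatial signs and cores.** Put
$$U=\frac{x}{\|x\|},\qquad \Theta=\frac{x-\mu}{\|x-\mu\|},$$
with $0/0=0$. Rousseeuw and Struyf (2004) proved that if $P(\{\mu\})=0$ and every closed halfspace with $\mu$ on its boundary has probability $1/2$, then $\Theta$ and $-\Theta$ have the same law. This applies to every $P\in\mathcal M(c,r)$.

A *core* is a measure $Q_0\le P\wedge Q$ under which $\Theta$ is symmetric. Given a core, we mark a sample $x\sim Q$ as *good* with probability $(dQ_0/dQ)(x)$, and as *bad* otherwise. The marks are used only in the analysis.

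**Lemma 2 (Existence of a core).** *If $Q(\langle U,\mu\rangle>\rho)\le\varepsilon$, there is a core of mass at least $1-4\varepsilon$ on which*
$$|\langle U,\mu\rangle|\le\rho,\quad \big|\|x\|-\|x-\mu\|\big|\le\rho,\quad U=\Theta+\frac{\mu+e(x)}{\|x\|}\ \text{ with }\|e(x)\|\le\rho. \tag{3.1}$$
*If also $\|\mu\|>\rho$, then $\beta=\int\|x\|^{-1}dQ_0$ is finite and*
$$\int U\,dQ_0=\beta(\mu+\bar e),\qquad \|\bar e\|\le\rho,\qquad \beta\gtrsim m^{-1/2}. \tag{3.2}$$

Call a subspace $H$ a *witness* if $\|\mu_H\|\ge\rho$.

**Lemma 3 (Witness test).** *Let $\mathcal H$ be a finite family of subspaces of dimension at most $h$. There is a test using $C(h+\log(|\mathcal H|/\delta))/\varepsilon^2$ samples that, with probability $1-\delta$, accepts if $\mu=0$ and rejects if $\mathcal H$ contains a witness.*

The proofs are in Appendix A.

## 4 Mean Testing under Median Regularity

### 4.1 Achievable rates

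**Theorem 4 (Optimal rate in high dimension).** *There are $K,C,\varepsilon_0>0$, depending only on $c,r$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $K\varepsilon L^2\le\alpha\le1$, then for all $d\ge d_0(\varepsilon,\alpha,c,r)$,*
$$n^*(d,\alpha,\varepsilon)\le C L^7\,\frac{d\,\varepsilon^3}{\alpha^4}.$$

**Theorem 5 (A bound in every dimension).** *There are $C_0,C>0$, depending only on $c,r$, such that for all $d\ge1$ and $C_0\varepsilon\le\alpha\le1$,*
$$n^*(d,\alpha,\varepsilon)\le C\log\Big(\frac{2d}\alpha\Big)\left(\frac{\sqrt d}{\alpha^2}+\frac{d\,\varepsilon^2}{\alpha^4}\right).$$

Both bounds hold for every $Q$ within total variation distance $\varepsilon$ of $P$. Theorem 4 is proved in Section 5 and Theorem 5 in Appendix B. For $\varepsilon\le\alpha d^{-1/4}$, Theorem 5 is within a logarithm of the optimal rate for untruncated Gaussians (Baraud, 2002).

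With two samples, symmetry is not needed either.

**Corollary 6 (Shifts of an arbitrary distribution).** *Let $\xi,\xi'$ be i.i.d. with an unknown law such that $\Pr(|\langle v,\xi-\xi'\rangle|\le1)\ge\kappa$ for all unit $v$. Suppose we have samples from two laws within total variation distance $\varepsilon$ of those of $\xi$ and $\xi+\mu$. Then the bounds of Theorems 4 and 5 hold for testing $\mu=0$ against $\|\mu\|\ge\alpha$, with constants depending on $\kappa$.*

*Proof.* Subtract paired samples and add a standard Gaussian. The result is within $2\varepsilon$ of a law that is symmetric about $\mu$ and belongs to $\mathcal M(\kappa e^{-2}/\sqrt{2\pi},1)$. ∎

### 4.2 Information-theoretic lower bounds

**Theorem 7 (Lower bounds).** *Let $c\le1/10$ and $r\le1$, and let $d$ exceed an absolute constant.*

1. *If $\varepsilon\le1/2$ and $\varepsilon\le\alpha\le1$, then $n^*\gtrsim d\varepsilon^3/\alpha^4$. This holds even for centrally symmetric $P$ satisfying $\nu_{P,p}\le\sqrt p+8\alpha\varepsilon^{1/p-1}$ for all $p\ge2$.*
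2. *Fix $t\ge1$. If $\alpha=t\varepsilon$ and $\varepsilon$ is small enough in terms of $t$, then $n^*=\Omega_t(d/\varepsilon^2)$. This holds even for spherical Gaussian $P$.*

The proof is in Appendix B. Part 1 and Theorem 4 give the third row of Table 1. Part 2 and Lemma 3 with $\mathcal H=\{\mathbb R^d\}$ give the second row for $t\ge4/c$.

### 4.3 Discussion: where the exponents come from

To cancel a shift $\alpha$, truncation can leave an unbalanced cluster of mass $\varepsilon$ at distance $\alpha/\varepsilon$. Among $n$ samples, the cluster has $\varepsilon n$ points. Their pairwise inner products are raised by $\alpha^2/\varepsilon^2$, against noise of size $\sqrt d$. A search over subsets detects this once $\sqrt{\varepsilon n}\,\alpha^2/\varepsilon^2$ exceeds $\sqrt d$, that is, near $n=d\varepsilon^3/\alpha^4$.

This heuristic does not give a test for $\mathcal M(c,r)$. A null distribution may itself have such clusters in exponentially many directions, and some of them will look unbalanced by chance. The next section deals with all of them at once.

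## 5 Reaching the Optimal Rate via Online Clipping

Fix $\varepsilon$ and $\alpha$ as in Theorem 4 and let $d\to\infty$. All $o(1)$ terms are uniform over $P$, $Q$, and the subspaces and anchors introduced below. Set
$$\tau=\varepsilon^6,\quad M=\varepsilon^{-5},\quad J=\lceil\log_2(1/\tau)\rceil,\quad \eta=\frac1{6J},\quad \omega=\frac{\alpha^2}{\sqrt K L^3\varepsilon},\quad \Lambda=60(\varepsilon^{-3}+L),$$
$$n=\lceil\varepsilon d/\omega^2\rceil=\lceil KL^6\varepsilon^3d/\alpha^4\rceil,\qquad k=\lceil7\varepsilon n\rceil,\qquad n_0=\lfloor\tau d\rfloor .$$
Then $n\ge\varepsilon^3d$, $kL\le d$ and $(1-3\eta)^J\ge1/2$. The constants in the lemmas do not depend on $K$. We choose $K$ after them, and $\varepsilon_0$ last. The lemmas are proved in Appendix C.

### 5.1 Regular subspaces

Let $E$ be a subspace of dimension $m>\tau d$. In this section $x$ denotes a sample projected onto $E$, and $U$, $\Theta$ and cores refer to the projected laws. Put
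$$\phi(x)=\frac{\sqrt m}3U,\qquad \phi_0(x)=\frac{\sqrt m}3\Theta,\qquad \lambda(x)=\frac{\sqrt m}{3\|x\|}.$$

Call $E$ *regular* if $\|\mu_E\|\ge10\rho$ and there is a core $Q_0$ of mass at least $1-6\varepsilon$ on which (3.1) holds and $\lambda\|\mu_E\|\le M$. On this core,
$$\Delta:=\phi-\phi_0=\lambda(\mu_E+e),\qquad \|\Delta\|\le2\lambda\|\mu_E\|\le2M,\qquad \lambda\le M/\rho. \tag{5.1}$$
Lemma 1 gives $\bar\lambda:=\int\lambda\,dQ_0\gtrsim1$, and hence $\|\mu_E\|\lesssim M$.

**Lemma 8 (Regularity or a witness).** *Let $H\subseteq E$ be the span of $n_0$ projected samples. If $\|\mu_E\|\ge10\rho$ and $E$ is not regular, then $H$ is a witness with probability at least $1-\varepsilon$.*

### 5.2 Online clipping

A sequence $A=(A_1,\dots,A_n)$ in $\mathbb R^d$ is a set of *anchors* if $\|A_j\|\le2\sqrt d$ and
$$\sum_{j\in T}\langle w,A_j\rangle^2\le60(d+L|T|)\qquad\text{for all unit }w\text{ and all }T\subseteq[n]. \tag{5.2}$$
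It follows that $\frac1n\sum_jA_jA_j^\top\preceq\Lambda I$, and that a signed sum of $q\le k$ anchors with distinct indices has squared norm at most $120qd$. Anchors define the seminorm
$$\|z\|_A=\max_{|T|=k}\frac1n\sum_{j\in T}|\langle A_j,z\rangle| .$$

Let $\Pi_B$ denote Euclidean projection onto a convex set $B$. Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussians in $E$.

**Lemma 9 (Online clipping).** *Given samples $x_1,\dots,x_n$, and optionally anchors $A$, one can choose symmetric polytopes $B_1,\dots,B_n\subset E$ with the following properties. Each $B_i$ is determined by $A$ and $(x_j,Z_j)_{j<i}$, has Gaussian measure at least $1/2$, and lies in the ball of radius $2\sqrt d$. The outputs*
$$Y_i=\Pi_{B_i}(\phi(x_i)+Z_i)$$
*always form a set of anchors. If $A$ is given, then $|\langle A_j,y\rangle|\le d^{3/4}$ for all $y\in B_i$, and*
$$\sum_{i\in T}\langle w,Y_i\rangle^2\le10kL\|w\|^2 \tag{5.3}$$
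*whenever $|T|\le k$ and $w$ is a sum of at most $k$ terms $\pm A_j$, repetitions allowed.*

We call this step *training*. Afterwards, a fresh sample $x$ and an independent uniform index $\iota\in[n]$ give a *clipped sample*
$$Y=\Pi_{B_\iota}(\phi(x)+Z).$$
Fix a core before training. With $\mathbb E'$ denoting expectation conditional on the training, put
$$a=\mathbb E'Y,\qquad a_0=\mathbb E'[Y\mathbf 1_{\rm good}],\qquad b=a-a_0,\qquad \hat b=\frac1n\sum_{i\text{ bad}}Y_i .$$
Under $H_0$ we have $a_0=0$, because $\Pi_{B_\iota}$ is odd. The next lemma carries the in-sample bound (5.3) over to the population vector $b$.

**Lemma 10 (The bad part).** *Suppose the core has mass at least $1-6\varepsilon$. There is a constant $C_1$ such that, with $\theta=C_1L\varepsilon\omega$, the following hold.*

1. *With probability $1-o(1)$, at most $k$ training samples are bad, $\|\hat b\|\lesssim\omega$, and $\|\mathbb E'YY^\top\|\le d^{0.6}$.*
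2. *With probability $1-O(L^{-2})$, $\|b\|\le L\omega$.*
3. *For each fixed unit $u$, $\mathbb E\langle u,Y\rangle^2\le\Lambda$ and $\mathbb E\langle u,\hat b-b\rangle^2\le\Lambda/n$.*
4. *If anchors $A$ were given, then $\|b\|_A\le\theta$ with probability $1-o(1)$.*

### 5.3 Lost signal lies in a smaller subspace

For a polytope $B\subset E$ and $z\in E$, let $V_B(z)\subseteq E$ be the orthogonal complement of the direction space of the smallest face containing $\Pi_B(z)$. A fresh sample yields a *random normal space*
$$V=V_{B_\iota}(\phi(x)+Z).$$

**Lemma 11 (Signal or subspace).** *There is $p_0=p_0(\varepsilon,c,r)>0$ such that the following holds for large $d$. Let $E$ be regular and condition on the training. Let $w\ne0$ satisfy $s:=\langle w,\mu_E\rangle\ge\rho\|w\|/\eta$. Then either*
$$\langle w,a_0\rangle\ge\eta\bar\lambda s,$$
*or, with probability at least $p_0$,*
$$\dim V\le m/2\qquad\text{and}\qquad\langle w,\mu_V\rangle\ge(1-3\eta)s .$$

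### 5.4 Testing along a direction that is not learned

We may have too few samples to estimate $a$ accurately. It is nevertheless possible to estimate the distribution of projections onto $a$.

**Lemma 12 (Deconvolution).** *Fix $\Gamma,\zeta>0$ and a continuous function $g$ with compact support. For large $d$ there is an estimator with the following property. Let $Y,W$ be independent random vectors satisfying*
$$\|Y\|,\|W\|\le2\sqrt d,\qquad \mathbb E\langle Y,W\rangle^2\le\Gamma d,\qquad \|\mathbb EYY^\top\|\,\|\mathbb EWW^\top\|\le d^{0.9}.$$
*From $2n_0$ copies of $Y$ and $n_0$ copies of $W$, it estimates $\mathbb Eg(\langle\mathbb EY,W\rangle)$ with expected absolute error at most $\zeta$.*

**Lemma 13 (Two tests).** *There is a constant $C_2$ such that the following holds for each $\zeta>0$. Generate $H$ as in Lemma 8, independently of the training. There are a median test and, when anchors are given, an anchor test, each using $3n_0$ further samples, for which each of these events has probability at most $\zeta+o(1)$:*

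1. *One of the tests rejects although $\mu=0$.*
2. *The anchor test accepts although $\|a\|\le3M$ and $\|a\|_A\ge6\theta$.*
3. *The median test accepts although $E$ is regular, $H$ is not a witness, $\varepsilon\le\|a\|\le3M$, and $\langle a,\mu_E\rangle\ge C_2L\varepsilon\|a\|$.*

### 5.5 The test and the proof of Theorem 4

The test explores a tree. A node is a subspace $E$, either *plain* or equipped with anchors $A$. The root is the plain node $\mathbb R^d$. A node is processed as follows.

1. If $\dim E\le\tau d$, run the witness test on $E$ and stop.
2. Otherwise draw $H$ as in Lemma 8 and run the witness test on $H$.
3. Train as in Lemma 9. Run the median test if the node is plain, and the anchor test otherwise.
4. Draw $\lceil L/p_0\rceil$ random normal spaces. Each one of dimension at most $\frac12\dim E$ becomes a child, with the same anchors if there are any.
5. If the node is plain, add the child $E$ with anchors $(Y_1,\dots,Y_n)$.

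We reject if any of these tests rejects. Different uses of data within a node take disjoint samples. Nodes at the same depth share one batch, and different depths use independent batches.

**Sample size.** Along any path, every edge but at most one at least halves the dimension. So there are at most $J+2$ levels. Since $\tau d/\varepsilon^2=\varepsilon^4d\le\varepsilon n$, a witness test with $n$ samples has error $o(1)$. Training takes $n$ samples, and the other steps take $4n_0+\lceil L/p_0\rceil\le n$. The total is at most $3(J+2)n$, as claimed.

**Under $H_0$.** The number of nodes is bounded independently of $d$. Choose $\zeta$ in Lemma 13 small in terms of that bound. A union bound then makes the rejection probability at most $1/3$ for large $d$.

**Under $H_1$.** We follow one path through the tree. At each node we condition on all earlier levels and exclude events of probability $O(L^{-2})$. The total excluded probability is $O(1/L)<1/3$.

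Every node on the path will satisfy $\|\mu_E\|\ge10\rho$. A witness test therefore rejects unless $\dim E>\tau d$, $E$ is regular, and $H$ is not a witness. Assume these three conditions. By symmetry of the core,
$$a_0=\int\mathbb E'\big[\Pi_{B_\iota}(\phi(x)+Z)-\Pi_{B_\iota}(\phi_0(x)+Z)\big]\,dQ_0(x), \tag{5.4}$$
where the expectation is over $\iota$ and $Z$. Projections are contractions, so (5.1) and Lemma 10 give
$$\|a\|\le2\bar\lambda\|\mu_E\|+L\omega\le3M. \tag{5.5}$$

*Plain nodes.* Apply Lemma 11 with $w=\mu_E$. Whenever its second alternative holds, with probability at least $1-\varepsilon$ some child $V$ has $\|\mu_V\|^2\ge(1-3\eta)\|\mu_E\|^2$, and we move to it. Thus $\|\mu_E\|^2\ge\alpha^2/2$ throughout. Since $\alpha\ge K\varepsilon L^2$, the hypothesis of the lemma remains valid. Unless a witness test rejects, we reach a node where
$$\langle\mu_E,a_0\rangle\ge\gamma:=\eta\bar\lambda\|\mu_E\|^2\gtrsim\alpha^2/L=\sqrt KL^2\varepsilon\omega .$$

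Suppose that $\langle\mu_E,a\rangle\ge\gamma/2$. Then $\|a\|\gtrsim\alpha/L$, so $\|a\|\ge\varepsilon$. By (5.5),
$$\frac{\langle\mu_E,a\rangle}{\|a\|}\gtrsim\min\Big\{\frac\alpha L,\frac\gamma{L\omega}\Big\}\gtrsim\sqrt KL\varepsilon .$$
For large $K$, the median test rejects.

Otherwise $\langle\mu_E,b\rangle<-\gamma/2$. Put $w=-\hat b$ and $A=(Y_1,\dots,Y_n)$. Parts 1 and 3 of Lemma 10 give
$$\langle w,\mu_E\rangle\ge\gamma/4,\qquad \|w\|\lesssim\omega,\qquad |\langle w,z\rangle|\le\|z\|_A\ \text{ for all }z. \tag{5.6}$$
The last inequality holds because at most $k$ training samples are bad. We move to the child with anchors $A$, and keep $w$ and $\gamma$ fixed from now on.

*Anchored nodes.* Apply Lemma 11 with this $w$, again descending whenever the second alternative holds. Throughout, $s=\langle w,\mu_E\rangle\ge\gamma/8\ge10\rho\|w\|/\eta$. So the lemma applies and $\|\mu_E\|\ge10\rho$.

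Unless a witness test rejects, we reach a node where the first alternative holds. For the vectors $a_0,b,a$ of that node, (5.6) gives
$$\|a_0\|_A\ge\langle w,a_0\rangle\ge\eta\bar\lambda\gamma/8\gtrsim\sqrt KL\varepsilon\omega .$$
For large $K$ this is at least $7\theta$. Lemma 10 gives $\|b\|_A\le\theta$, so $\|a\|_A\ge6\theta$ and the anchor test rejects. ∎

## 6 Conclusion and Open Directions

In high dimension, median regularity alone suffices to test under truncation at the rate known for spherical Gaussians under oblivious contamination. Testing can be as expensive as learning only within a polylogarithmic factor of the floor $\alpha\asymp\varepsilon$.

Three questions remain.

- **Moderate dimension.** We have not tracked $d_0$ in Theorem 4, and our argument needs it to be at least exponential in a power of $1/\varepsilon$. Theorem 5 covers smaller $d$ but need not be tight there.
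- **Logarithms.** Neither the factor $L^7$ nor the transition between $\alpha\asymp\varepsilon$ and $\alpha\asymp\varepsilon L^2$ is resolved.
- **Running time.** Our tests are not efficient. The low-degree bound of Canonne et al. (2023) suggests that polynomial time cannot improve on $d\varepsilon^2/\alpha^4$.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

Let $\Sigma=\frac12(uu^\top+I/m)$ and let $G\sim\mathcal N(0,\Sigma)$ be independent of $x\sim P$. Since $\mathbb E\|G\|^2=1$, we have $\|G\|\le2$ with probability at least $3/4$. Assumption 1 then gives
$$\Pr(|\langle G,x-\mu\rangle|\le2r)\ge\tfrac32cr .$$
Given an $x$ with $(x-\mu)^\top\Sigma(x-\mu)>16/c^2$, the same event has probability at most $cr/2$, by the bound on a Gaussian density. Hence $(x-\mu)^\top\Sigma(x-\mu)\le16/c^2$ with probability at least $cr$. This implies both inequalities. ∎

### A.2 Proof of Lemma 2

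We first record a *thinning* step. Suppose $\Theta$ is symmetric under a measure $Q_2$, and $Q_1\le Q_2$ has lost mass $\delta$. Let $h\in[0,1]$ be the density of the law of $\Theta$ under $Q_1$ relative to its law under $Q_2$. Multiply $Q_1$ by $\min\{h(\Theta),h(-\Theta)\}/h(\Theta)$. Under the resulting measure $\Theta$ is symmetric, and the mass lost from $Q_2$ is at most $2\delta$.

Apply this with $Q_2=P$ and with $Q_1$ the restriction of $P\wedge Q$ to $\{\langle U,\mu\rangle\le\rho\}$. We obtain a core of mass at least $1-4\varepsilon$. Convexity of the norm gives
$$\langle\Theta,\mu\rangle\le\|x\|-\|x-\mu\|\le\langle U,\mu\rangle .$$
On the core all three terms are at most $\rho$. By symmetry the first is at least $-\rho$ almost everywhere. So (3.1) holds with $e(x)=(\|x-\mu\|-\|x\|)\Theta$.

If $\|\mu\|>\rho$, then $\|U-\Theta\|\le2$ shows that $1/\|x\|$ is bounded on the core. Integrating (3.1) gives the identity in (3.2). The event of Lemma 1 has core mass at least $cr/2$, and on it $\|x\|\le7\sqrt m/c$. Hence $\beta\gtrsim m^{-1/2}$. ∎

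### A.3 Proof of Lemma 3

Reject if, for some $H\in\mathcal H$ and some unit $v\in H$, more than a fraction $\frac12+2\varepsilon$ of the samples satisfy $\langle v,x\rangle>0$. By the VC inequality and a union bound, all these fractions are within $\varepsilon/2$ of their $Q$-probabilities with probability $1-\delta$.

If $\mu=0$, each such probability is at most $\frac12+\varepsilon$. If $H$ is a witness, then $v=\mu_H/\|\mu_H\|$ has probability at least $\frac12+c\rho-\varepsilon=\frac12+3\varepsilon$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 5

Take $C_0$ large enough that $\varepsilon$ is small and $\alpha\ge10\rho$. A test for a larger $\varepsilon$ also works for a smaller one. So we may assume $\varepsilon\ge\alpha/(C_0d^{1/4})$, and it suffices to use $O(d\varepsilon^2\alpha^{-4}\log(2d/\alpha))$ samples.

Let $h=\lceil C'd\varepsilon^4/\alpha^4\rceil$ and $N=\lceil h/\varepsilon^2\rceil$, for a large constant $C'$. Draw $N$ samples, with spatial signs $U_i$ and average sign $\bar U$. Let $\mathcal H$ consist of the spans of $\bar U$ together with any $h$ of the $U_i$, repetitions allowed. Then $|\mathcal H|\le N^h$, so the witness test on $\mathcal H$ has the required sample size. It remains to show that under $H_1$ the family contains a witness with probability at least $0.9$.

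This is clear if some $|\langle U_i,\mu\rangle|$ exceeds $\rho$. If $Q(\langle U,\mu\rangle>\rho)>\varepsilon$, that happens with probability at least $1-e^{-\varepsilon N}$. Otherwise take the core of Lemma 2 and let $G=\frac1N\sum_{i\text{ good}}U_i$. By (3.1),
$$\mathbb E\|G-\mathbb EG\|^2\le1/N,\qquad \operatorname{Var}\langle G,\mu\rangle\le\rho^2/N .$$
With probability at least $0.9$, both deviations are at most ten times the square roots of these bounds, and the fraction $f$ of bad samples is at most $5\varepsilon$.

Suppose this event holds and all $|\langle U_i,\mu\rangle|\le\rho$. The vector $\bar U-G$ is $f$ times the average bad sign. Following Maurey's sampling argument, replace that average by the average of $h$ random bad signs. The resulting error $\xi$ in $\bar U-G$ satisfies
$$\mathbb E\big[\|\xi\|^2+\langle\xi,\mu\rangle^2/\rho^2\big]\le2f^2/h\lesssim1/N .$$
By (3.2), some $H\in\mathcal H$ therefore contains a vector $w=\beta(\mu+\bar e)+\xi'$ with $\|\xi'\|\lesssim N^{-1/2}$ and $|\langle\xi',\mu\rangle|\lesssim\rho N^{-1/2}$. It follows that
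$$\langle w,\mu\rangle-\rho\|w\|\ge\tfrac12\beta\alpha^2-C\rho N^{-1/2}.$$
Since $\beta\gtrsim d^{-1/2}$ and $N\ge C'd\varepsilon^2/\alpha^4$, this is positive for large $C'$. So $H$ is a witness. ∎

### B.2 Proof of Theorem 7

**Randomized truncation.** Let $P$ have a density. Let $\pi:\mathbb R^d\to[0,1]$ satisfy $\bar\pi=\int\pi\,dP>1-\varepsilon$, and put $Q=\pi P/\bar\pi$. We claim that a test which rejects every admissible $P_S$ with probability at least $2/3$ does the same for $Q$.

Partition $\mathbb R^d$ into dyadic cubes. Include each cube in $S$ independently, with probability equal to the $P$-average of $\pi$ on it. As the mesh shrinks, $P(S)\to\bar\pi$ in probability, and the cube averages converge to $\pi$ almost everywhere. Distinct points eventually lie in distinct cubes.

Hence the density of the mixture of $P_S^{\otimes n}$ relative to $P^{\otimes n}$, conditioned on $P(S)\ge1-\varepsilon$, converges almost everywhere to $\prod_i(\pi(x_i)/\bar\pi)$. Scheffé's lemma proves the claim.

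In both parts the null is $\mathcal N(0,I)$. It suffices to make a mixture of alternatives lie at total variation distance less than $1/3$ from it.

**Part 1.** Let $\delta=\varepsilon/2$ and $h=2\alpha/\delta\ge1$. Let $z$ equal $2\alpha$ with probability $1-\delta$, and $2\alpha-h$ otherwise. Then $\mathbb Ez=0$, $|z|\le h$ and $\mathbb Ez^2\le\delta h^2$. Let $Q_v$ be the law of $zv+Z$, with $Z\sim\mathcal N(0,I)$, and put
$$P_v=\frac{Q_v+\delta\,\mathcal N((2\alpha+h)v,I)}{1+\delta}.$$

The law $P_v$ is symmetric about $2\alpha v$. Its central Gaussian component has weight at least $3/5$, so $P_v\in\mathcal M(1/10,1)$. Moreover, $Q_v$ is a randomized truncation of $P_v$ with $\bar\pi=1/(1+\delta)$. If $\frac12\le\|v\|\le2$, then $\|\mu_{P_v}\|\ge\alpha$ and
$$\nu_{P_v,p}\le\sqrt p+2h(2\delta)^{1/p}=\sqrt p+8\alpha\varepsilon^{1/p-1}.$$

Draw $v\sim\mathcal N(0,I/d)$. The norm condition holds with probability at least $0.99$. Suppose $n\le\kappa d/(\delta h^4)$ for a small absolute constant $\kappa$.

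Condition the vector $\mathbf z=(z_1,\dots,z_n)$ on $\|\mathbf z\|^2\le20n\delta h^2$. This event has probability at least $0.95$ and implies $\|\mathbf z\|^2\le d/2$. Given $\mathbf z$, the $d$ columns of the data matrix are i.i.d. $\mathcal N(0,I+\mathbf z\mathbf z^\top/d)$. With an independent copy $\mathbf z'$, the conditioned mixture therefore satisfies
$$1+\chi^2=\mathbb E\big(1-\langle\mathbf z,\mathbf z'\rangle^2/d^2\big)^{-d/2}\le\mathbb E\exp\big(\langle\mathbf z,\mathbf z'\rangle^2/d\big).$$
Under the conditioning, $|\langle\mathbf z,\mathbf z'\rangle|\le20n\delta h^2$. For $y$ in this range, Bernstein's inequality gives
$$\Pr(|\langle\mathbf z,\mathbf z'\rangle|>y)\le3\exp\Big(-\frac{y^2}{16n\delta h^4}\Big)\le3\exp\Big(-\frac{y^2}{16\kappa d}\Big).$$
Thus $\chi^2=O(\kappa)$, and the total variation distance is at most $0.06+O(\sqrt\kappa)<1/3$. Finally, $\delta h^4=128\alpha^4/\varepsilon^3$.

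**Part 2.** We use the hidden-direction method of Diakonikolas, Kane and Stewart (2017). Let $v$ be uniform on the sphere and $P=\mathcal N(\alpha v,I)$. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and tail. Put
$$\pi(x)=1-\delta\,\mathbf 1\{\langle v,x\rangle>\alpha+2t\},\qquad \delta=\frac{\alpha}{\varphi(2t)+\alpha\bar\Phi(2t)}=O_t(\varepsilon).$$
The removed mass is $\delta\bar\Phi(2t)\le\alpha/(2t)=\varepsilon/2$. The choice of $\delta$ makes the mean of $Q$ zero.

The likelihood ratio of $Q$ to $\mathcal N(0,I)$ has the form $1+f(\langle v,x\rangle)$. In Gaussian $L^2$, the function $f$ has norm $O_t(\varepsilon)$ and is orthogonal to polynomials of degree at most one. Its Hermite expansion gives
$$1+\chi^2\le\mathbb E\exp\big(n\|f\|_2^2\langle v,v'\rangle^2\big),$$
where $v'$ is an independent copy of $v$. This is $1+O(\kappa)$ when $n\|f\|_2^2\le\kappa d$. ∎

## Appendix C. Proofs for Section 5

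### C.1 Proof of Lemma 8

If $Q(\langle U,\mu_E\rangle>\rho)>\varepsilon$, one of the samples spans a witness with probability $1-o(1)$. Otherwise take the core and the number $\beta$ of Lemma 2.

Suppose $\beta\|\mu_E\|\sqrt d\le\varepsilon M$. By Markov's inequality, the set $\{\lambda\|\mu_E\|>M\}$ has core mass at most $\varepsilon$. Deleting it and thinning as in A.2 would show that $E$ is regular. Hence $\beta\|\mu_E\|\sqrt d>\varepsilon M$.

The vector $G=\frac1{n_0}\sum_{i\text{ good}}U_i$ lies in $H$, and
$$\Pr\big(\|G-\mathbb EG\|>\beta\|\mu_E\|/10\big)\le\frac{100}{n_0\beta^2\|\mu_E\|^2}\le\frac{200}{\tau\varepsilon^2M^2}\le\varepsilon .$$
Outside this event, (3.2) gives $\|G/\beta-\mu_E\|\le\|\mu_E\|/5$. So $\|\mu_H\|\ge\frac45\|\mu_E\|\ge\rho$. ∎

### C.2 Proof of Lemma 9

Let $\mathcal W_1$ be a $\frac12$-net of the unit sphere of $E$, of size at most $5^d$. Let $\mathcal W_2$ consist of the normalized nonzero sums of at most $k$ terms $\pm A_j$. Then $|\mathcal W_2|\le\binom{2n+k}k\le e^{kL}$. If there are no such sums, take $\mathcal W_2=\mathcal W_1$.

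Let $\sigma$ be the equal mixture of the uniform measures on the two lists. Define
$$\ell(z)=(z^2/4-L)_+,\qquad \Psi_i=\int\exp\Big(\sum_{j\le i}\ell(\langle w,Y_j\rangle)\Big)\,d\sigma(w),\qquad \Psi_0=1 .$$

Write $\Psi_i(y)$ for the value obtained when $Y_i=y$. This function is convex, even, and at least $\Psi_{i-1}$. Since $e^{\ell(z)}-1\le\varepsilon e^{z^2/4}$, we have $\mathbb E_Z\Psi_i(Z)\le(1+\sqrt2\varepsilon)\Psi_{i-1}$. By Markov's inequality, the symmetric convex set
$$\{y:\Psi_i(y)\le(1+6\varepsilon)\Psi_{i-1}\}$$
has Gaussian measure greater than $3/4$.

Intersect this set with $\{\|y\|\le2\sqrt d\}$ and with the slabs $\{|\langle A_j,y\rangle|\le d^{3/4}\}$. This removes measure $o(1)$. Choose a symmetric polytope $B_i$ inside the intersection, of measure at least $1/2$.

Whatever the data, $\Psi_n\le e^{6\varepsilon n}\le e^k$. So for $w\in\mathcal W_l$ and any $T$,
$$\sum_{i\in T}\langle w,Y_i\rangle^2\le4L|T|+4k+4\log(2|\mathcal W_l|).$$
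For $l=2$ this gives (5.3). For $l=1$ the right side is at most $4L|T|+14d$. Passing from the net to the sphere costs a factor $4$, which gives (5.2) for the $Y_i$. ∎

### C.3 Proof of Lemma 10

Each $B_i$ is determined by the past. Hence $\hat b-b$ and $\frac1n\sum_iY_iY_i^\top-\mathbb E'YY^\top$ are averages of martingale differences.

**Part 1.** Let $\mathcal G$ be the event that at most $k$ training samples are bad. It has probability $1-o(1)$. On it, (5.2) gives $\|\hat b\|\le\sqrt{120kd}/n\lesssim\omega$. The matrix difference above has expected squared Frobenius norm at most $16d^2/n\le16d/\varepsilon^3$, and $\frac1n\sum_iY_iY_i^\top\preceq\Lambda I$. Markov's inequality gives the operator norm bound.

**Part 2.** We have $\mathbb E\|\hat b-b\|^2\le6\varepsilon\cdot4d/n\le24\omega^2$. Apply Chebyshev's inequality and Part 1.

**Part 3.** Both bounds follow from $\sum_i\langle u,Y_i\rangle^2\le\Lambda n$.

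**Part 4.** Let $w$ be a signed sum of $k$ anchors with distinct indices. On $\mathcal G$, Cauchy–Schwarz and (5.3) give
$$\frac1n\langle w,\hat b\rangle\le\frac{\sqrt k\,\sqrt{10kL}\,\sqrt{120kd}}{n^2}.$$
Hence $\|\hat b\|_A\lesssim\sqrt L\,\varepsilon\omega$.

It remains to bound $\|\hat b-b\|_A$. Put $\xi_j=\langle A_j,\hat b-b\rangle/\omega$. Fix an integer $q$, indices $j_1,\dots,j_q$ and signs $s_1,\dots,s_q$. Let
$$w=\sum_{l\le q}s_lA_{j_l},\qquad z_i=\frac{\langle w,Y_i\rangle\mathbf 1_{i\text{ bad}}}{n\omega}.$$
For large $d$ we have $|z_i|\le qd^{3/4}/(n\omega)\le\frac12$. In this range $e^{z-z^2}\le1+z$, so the partial products of
$$\exp\big(z_i-\mathbb E[z_i\mid\text{past}]-z_i^2\big)$$
form a supermartingale. On $\mathcal G$, (5.3) gives $\sum_iz_i^2\le80L\|w\|^2/d$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(\sum_ls_l\xi_{j_l}\Big)\Big]\le\exp(80L\|w\|^2/d).$$

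For distinct indices, $\|w\|^2\le120qd$. The other index tuples form a fraction at most $q^2/n$, and for them $\|w\|^2\le4q^2d$. Averaging over indices and signs yields
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\frac1n\sum_j\cosh\xi_j\Big)^q\Big]\le e^{CLq}+o(1),$$
with $C$ absolute. So $\frac1n\sum_j\cosh\xi_j\le2e^{CL}$ except with probability $2^{-q}+o(1)$. Since $q$ is arbitrary, the exceptional probability is $o(1)$.

On this event, Jensen's inequality gives, for every $T$ of size $k$,
$$\frac1k\sum_{j\in T}|\xi_j|\le\log(4ne^{CL}/k)\lesssim L .$$
Thus $\|\hat b-b\|_A\lesssim L\varepsilon\omega$. ∎

### C.4 Proof of Lemma 11

Off a finite union of hyperplanes, $\Pi_B$ agrees locally with the projection onto the affine hull of a face. Its derivative at such a point $z$ is the map $y\mapsto y-y_{V_B(z)}$.

**Signal.** Suppose $\langle w,a_0\rangle<\eta\bar\lambda s$. Draw $x$ from the probability measure $\lambda\,dQ_0/\bar\lambda$. Independently draw $Z$, $\iota$, and $t$ uniform on $[0,1]$. Put
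$$\tilde V=V_{B_\iota}(\phi(x)+Z-t\Delta(x)).$$
Integrating the derivative along the segment in (5.4) gives
$$a_0=\bar\lambda\,\mathbb E\big[(\mu_E+e)-(\mu_E+e)_{\tilde V}\big].$$

The variable $\xi=\langle w,\mu_E-\mu_{\tilde V}\rangle$ therefore satisfies $\mathbb E\xi\le\eta s+\rho\|w\|\le2\eta s$. Also $\xi\ge-\|w\|\|\mu_E\|$. It follows that
$$\Pr(\xi\le3\eta s)\ge\frac{\eta s}{3\eta s+\|w\|\|\mu_E\|}\ge\frac\rho{3\rho+\|\mu_E\|}\gtrsim\frac\rho M .$$

The law of $\tilde V$ is obtained from that of $V$ by weighting $(x,Z,\iota,t)$, with $x\sim Q$, by
$$\frac{dQ_0}{dQ}\cdot\frac{\lambda}{\bar\lambda}\cdot\exp\big(-t\langle\Delta,Z\rangle-t^2\|\Delta\|^2/2\big).$$
By (5.1), this weight has second moment at most $C(M/\rho)^2e^{4M^2}$. Cauchy–Schwarz gives
$$\Pr\big(\langle w,\mu_V\rangle\ge(1-3\eta)s\big)\ge C^{-1}(\rho/M)^4e^{-4M^2}=:2p_0 .$$

**Dimension.** Fix $x$ and $B=B_\iota$, and let
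$$h(Z)=\phi(x)+Z-\Pi_B(\phi(x)+Z).$$
This map is Lipschitz and its derivative is the projection onto $V$. In particular $\operatorname{div}h=\dim V$. Moreover $\|h(Z)\|\le\sqrt m/3+\operatorname{dist}(Z,B)$. Since $B$ has measure at least $1/2$, Gaussian concentration gives $\mathbb E\operatorname{dist}(Z,B)^2\lesssim1$.

For Lipschitz $h$, Theorem 2.1 of Bellec and Zhang (2021) states that
$$\mathbb E\big(\langle Z,h\rangle-\operatorname{div}h\big)^2=\mathbb E\|h\|^2+\mathbb E\operatorname{tr}\big((\nabla h)^2\big).$$
Here the right side is $O(m)$. So with probability $1-o(1)$,
$$\dim V\le\|Z\|\,\|h(Z)\|+o(m)\le\big(\tfrac13+o(1)\big)m .$$
Both conclusions hold together with probability at least $2p_0-o(1)\ge p_0$. ∎

### C.5 Proof of Lemma 12

Put $f(W)=\langle\mathbb EY,W\rangle$ and $q(W)=\mathbb E_Y\langle Y,W\rangle^2/d$. Let $\hat f$ and $\hat q$ be their empirical versions, computed from the first $n_0$ copies of $Y$.

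**Selection.** Choose $R$ so that $g$ vanishes outside $[-R/2,R/2]$, and let
$$\chi(W)=\mathbf 1\{|\hat f(W)|\le R,\ \hat q(W)\le R\}.$$
Markov's and Chebyshev's inequalities give
$$\mathbb E\big[(1-\chi)|g(f)|\big]\le\|g\|_\infty\Big(\frac\Gamma R+\frac{4\Gamma d}{n_0R^2}\Big).$$
Fix $R$, independently of $d$, so that this is at most $\zeta/3$.

**Tails after selection.** For $|z|\le\frac12$ we have $e^{z-2z^2}\le1+z-z^2/4$. Given $W$, apply this to
$$z_i=-t\operatorname{sgn}(f)\langle Y_i,W\rangle/n_0,\qquad t=\tau/16,$$
where $\operatorname{sgn}(0)=1$. By independence,
$$\mathbb E\Big[\exp\big(-t\operatorname{sgn}(f)\hat f-2t^2\hat q\,d/n_0\big)\ \Big|\ W\Big]\le\exp\big(-t|f|-t^2qd/(4n_0)\big).$$
When $\chi=1$, the exponential on the left is bounded below independently of $d$. So there are $\kappa,C'>0$, depending only on $\tau$ and $R$, such that
$$\mathbb E\big[\chi\,e^{\kappa(|f|+q)}\big]\le C'. \tag{C.1}$$

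**Polynomial approximation.** By the classical solution of Bernstein's approximation problem, every continuous compactly supported function is a limit of polynomials in the norm $\sup_z e^{-\kappa|z|}|\cdot|$ (see Lubinsky, 2007). Choose a polynomial $\wp$, of degree $D\ge1$, with
$$|g(z)-\wp(z)|\le\zeta e^{\kappa|z|}/(3C').$$
By (C.1), replacing $\chi g(f)$ by $\chi\wp(f)$ costs at most $\zeta/3$. It remains to estimate $\mathbb E_W[\chi f^j]$, for each $j\le D$, with expected error $o(1)$.

**Moment estimation.** Split the remaining copies of $Y$ into $D$ blocks of size $n_1=\lfloor n_0/D\rfloor$, with means $\bar Y_1,\dots,\bar Y_D$. Given the first $n_0$ copies, the statistic
$$\frac1{n_0}\sum_{l\le n_0}\chi(W_l)\prod_{i\le j}\langle\bar Y_i,W_l\rangle$$
is unbiased.

Let primes denote evaluation at an independent copy $W'$, and put $\psi=W^\top\operatorname{Cov}(Y)W'/n_1$. The expected conditional variance of the statistic is at most
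$$\frac1{n_0}\mathbb E\big[\chi(f^2+qd/n_1)^j\big]+\mathbb E\big[\chi\chi'\,|(ff'+\psi)^j-(ff')^j|\big].$$
The first term tends to zero by (C.1). For the second,
$$\mathbb E\psi^2\le\frac{\|\mathbb EYY^\top\|\,\|\mathbb EWW^\top\|\,\mathbb E\langle Y,W\rangle^2}{n_1^2}\le\frac{\Gamma d^{1.9}}{n_1^2}\to0 .$$
The difference of powers is at most $j|\psi|(|ff'|+|\psi|)^{j-1}$, and $|\psi|\le\sqrt{qq'}\,d/n_1$. Cauchy–Schwarz and (C.1) show that the second term also tends to zero. ∎

### C.6 Proof of Lemma 13

We apply Lemma 12 to the clipped sample $Y$, conditionally on the training and on $H$. By Lemma 10, we may assume $\|\mathbb E'YY^\top\|\le d^{0.6}$. The accuracy in Lemma 12 is arbitrary. So for each test it suffices to check the hypotheses of that lemma and to separate the population values by a gap independent of $d$.

**The anchor test.** Let $W$ be a uniformly random anchor. Then $\mathbb EWW^\top\preceq\Lambda I$ and $\mathbb E\langle Y,W\rangle^2\le4\Lambda d$, as required.

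Put $z_0=\theta/(7\varepsilon)$ and $R=9\Lambda M^2/\theta$. Choose a continuous $g$ with compact support such that $0\le g(z)\le(|z|-z_0)_+$, with equality on the right for $|z|\le R$.

Under $H_0$, take the core of Lemma 2. Then $a=b$, so $\|a\|_A\le\theta$ with probability $1-o(1)$. Fewer than $k$ anchors then have $|\langle a,A_j\rangle|>z_0$, and hence $\mathbb Eg(\langle a,W\rangle)\le\theta$.

If instead $\|a\|_A\ge6\theta$ and $\|a\|\le3M$, then
$$\mathbb Eg(\langle a,W\rangle)\ge\|a\|_A-\frac{kz_0}n-\frac{\Lambda\|a\|^2}R\ge3\theta .$$
The test rejects when its estimate exceeds $2\theta$.

**The median test.** Let $F$ be the orthogonal complement of $H$ in $E$, and let $W=\phi(x)_F$ for a fresh sample $x$.

*Hypotheses of Lemma 12.* The vector $W$ is independent of the training. Part 3 of Lemma 10 and Markov's inequality show that, except with probability $\zeta/4$, the conditional value of $\mathbb E\langle Y,W\rangle^2$ is at most $4\Lambda d/\zeta$.

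Next let $\Sigma=\mathbb E\phi\phi^\top$. The vector $(\Sigma+(\log^2d)I)^{-1/2}\phi$ has squared norm at most $d/\log^2d$ and second moment matrix at most $I$. By the matrix Bernstein inequality (Tropp, 2012), its empirical second moment over the $n_0$ samples spanning $H$ is within $1/2$ of its expectation, except with probability $2d\exp(-\Omega(\tau\log^2d))=o(1)$.

A unit vector $v\in F$ is orthogonal to those samples. Therefore $v^\top\Sigma v\le\frac12(v^\top\Sigma v+\log^2d)$, which gives $\|\mathbb EWW^\top\|\le\log^2d$.

*The test function.* Let $g$ be odd, with
$$g(z)=\frac{\log(1+z/\varepsilon^2)}{\log(1+\varepsilon^{-15})}\qquad\text{for }0\le z\le\varepsilon^{-13}.$$
Let it decrease linearly to zero on $[\varepsilon^{-13},2\varepsilon^{-13}]$ and vanish afterwards. Then $|g|\le1$, $g'\ge-\varepsilon^{13}$, and
$$g'(z)\ge\frac1{16L(|z|+\varepsilon^2)}\qquad\text{for }|z|<\varepsilon^{-13}. \tag{C.2}$$
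Under $H_0$, the variable $g(\langle a,W\rangle)$ has mean zero under $P$. Its mean under $Q$ is at most $2\varepsilon$.

*Power.* Assume the conditions of item 3. Since $\|\mu_H\|<\rho$ and $\|e\|\le\rho$, on the core we have
$$\langle a_F,\Delta\rangle\ge\lambda\big(\langle a,\mu_E\rangle-2\rho\|a\|\big)\ge\tfrac12C_2L\varepsilon\lambda\|a\|=:\delta(x).$$
Also $\langle a_F,\Delta\rangle\le6M^2$. Consider the increment
$$g(\langle a_F,\phi\rangle)-g(\langle a_F,\phi_0\rangle).$$
It is the integral of $g'$ over an interval of length at most $6M^2$. The negative part of $g'$ contributes at least $-6M^2\varepsilon^{13}\ge-\varepsilon$.

Now apply Lemma 1 with $u=a_F/\|a_F\|$. Its event has core mass at least $cr/2$, and on it $\lambda\gtrsim1$. For large $d$, regularity gives $\|x\|\ge\sqrt m\|\mu_E\|/(3M)\ge2\rho$, and so $\|x-\mu_E\|\ge\|x\|/2$. On the event we therefore have
$$|\langle a_F,\phi_0\rangle|\le2\lambda|\langle a_F,x-\mu_E\rangle|\lesssim\lambda\|a\|,\qquad \varepsilon^2\le\lambda\|a\|\lesssim\varepsilon^{-11}.$$
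Since $\delta(x)\le\lambda\|a\|$, (C.2) gives $g'\gtrsim1/(L\lambda\|a\|)$ on the first $\delta(x)$ units of the interval. That part contributes $\Omega(C_2\varepsilon)$ to the increment.

By symmetry, $g(\langle a_F,\phi_0\rangle)$ integrates to zero over the core. The bad samples have mass at most $6\varepsilon$. Hence
$$\mathbb Eg(\langle a,W\rangle)\ge\Omega(C_2\varepsilon)-\varepsilon-6\varepsilon\ge4\varepsilon$$
when $C_2$ is large enough. The test rejects when its estimate exceeds $3\varepsilon$. ∎
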